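# A short proof of the scaled chi-square limit of empirical likelihood for the derivative of a regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Tsao (2005) stated that the local linear empirical log-likelihood ratio for the derivative of a regression function has a scaled $\chi_1^2$ limit when $nh^5\to0$. We give a short proof that uses no Lagrange multiplier and no convex hull argument. Their statement is false as printed, so its moment assumption has to be repaired. We keep their kernel and smoothness conditions, make non-degeneracy explicit, and assume Lindeberg's condition, which is equivalent to a central limit theorem that their proof uses without verification. Their assumption $\mathrm E|Y|^s<\infty$, $s>2$, guarantees the limit exactly for those undersmoothing bandwidths with $\liminf n^{1-2/s}h>0$, and our proof covers all of these.

*Keywords:* empirical likelihood; Lindeberg condition; local linear fitting; regression derivative; self-normalized sum

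## 1. Introduction

Consider a random sample $(X_i,Y_i)$, $1\le i\le n$, from the distribution of a pair $(X,Y)$ in which $X$ has density $f$. Write

$$m(t)=\mathrm E(Y\mid X=t),\qquad \sigma^2(t)=\operatorname{var}(Y\mid X=t).$$

The parameter of interest is the slope $m'(x)$ at a fixed point $x$.

Chen and Qin (2000) applied the empirical likelihood of Owen (1988; 1990) to the local linear estimator of $m(x)$, and Qin and Tsao (2005) treated the slope. The main result of the latter paper, its Theorem 1, says that under undersmoothing the log-likelihood ratio, multiplied by $1+m^2(x)/\sigma^2(x)$, is asymptotically $\chi_1^2$. The proof there splits a sum of squares into five parts and estimates each of them. It then bounds and expands a Lagrange multiplier.

The multiplier step has since been put into general theorems. Hjort *et al.* (2009, Theorem 2.1) reduce the limit of an empirical likelihood ratio to a convex hull condition and the behaviour of a sum, a sum of squares and a maximum. Peng and Schick (2013, Lemma 5.2 and Theorem 6.1) remove the convex hull condition by deterministic inequalities, again through an analysis of the multiplier. Duchi *et al.* (2021) and Namkoong (2026) work directly with the weights. The closest argument to ours is that of Namkoong (2026, Appendix A.1), who treats general divergences with a linear tilt for one bound and convex conjugacy for the other. Linear weights also appear in the Euclidean likelihood of Owen (1991).

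We use a scalar form of this two-sided idea, in which the same $n$ numbers give both bounds in a few lines. The regression part of the argument also shrinks. After rescaling, the estimating functions depend on the whole design through a single weighted mean, and replacing that mean by its limit leaves independent terms. The five-part decomposition is then unnecessary. The only substantial result that we quote is the Lindeberg–Feller theorem.

One correction is unavoidable. Qin and Tsao assume only $\mathrm E|Y|^s<\infty$ for some $s>2$, and this does not control the errors in a shrinking window. We give a distribution that meets all their assumptions and for which the statistic tends to zero whenever $nh^5\to0$. We therefore prove the theorem under Lindeberg's condition, with a non-degenerate kernel and with $f(x)$ and $\sigma^2(x)$ positive. This covers every pair of moment exponent and bandwidth sequence for which their statement is true.

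Section 2 defines the statistic and states the results. Section 3 contains the counterexample, and Section 4 the proofs.

## 2. Empirical likelihood for the slope and its limiting distribution

### 2.1. The local linear estimating equation

For a kernel $K$ and a non-random bandwidth $h=h_n>0$, put

$$U_i=\frac{X_i-x}{h},\qquad s_{nj}=\frac1{nh}\sum_{i=1}^nU_i^jK(U_i),\qquad \mu_j=\int u^jK(u)\,\mathrm du .$$

Eliminating the intercept from the local linear normal equations leaves the equation $\sum_iW_{bi}=0$ for the slope $b$, where

$$W_{bi}=h^{-1}(s_{n1}-s_{n0}U_i)K(U_i)\{Y_i-b(X_i-x)\}. \tag{1}$$

### 2.2. The limit of the likelihood ratio

For $w\in\mathbb R^n$, let

$$R(w)=\sup\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_iw_i=0\Big\},$$

with $R(w)=0$ if no $p$ is feasible. The statistic of Qin and Tsao is $l(b)=-2\log R(W_{b1},\dots,W_{bn})$.

We suppress the row index $n$ in triangular arrays. An array $\zeta_1,\dots,\zeta_n$, independent and identically distributed (i.i.d.) within each row, satisfies *Lindeberg's condition* if

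$$L_n(\delta)=n\mathrm E\{\zeta_1^2\,1(|\zeta_1|>\delta)\}\to0\qquad\text{for every }\delta>0. \tag{2}$$

Let $\varepsilon_i=Y_i-m(X_i)$ and $\xi_i=K(U_i)\varepsilon_i/\sqrt{nh}$. Our assumptions are as follows.

**Condition 1.** *$K$ is bounded and vanishes outside $[-1,1]$, and $\mu_0\ne0$.*

**Condition 2.** *$f$ and $\sigma^2$ are continuous and positive at $x$, and $m''$ exists near $x$ and is continuous at $x$.*

**Condition 3.** *$nh\to\infty$, and the array $\xi_i$ satisfies Lindeberg's condition.*

Conditions 1 and 2 are those of Qin and Tsao with the implicit non-degeneracy written out. Their kernel is a non-negative weight function, and their proof divides by a multiple of $\sigma^2(x)f^3(x)$.

**Theorem 1.** *Suppose that Conditions 1–3 hold and $h\to0$. If $nh^5\to0$, then*

$$r\cdot l(m'(x))\xrightarrow{\mathcal L}\chi_1^2,\qquad r=1+\frac{m^2(x)}{\sigma^2(x)}. \tag{3}$$

*When $m''(x)(\mu_1\mu_2-\mu_0\mu_3)\ne0$, the condition $nh^5\to0$ is also necessary for (3).*

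The next theorem compares Condition 3 with the original moment assumption. It is not used in the proof of Theorem 1.

**Theorem 2.** *Suppose that Condition 1 holds and $nh^5\to0$, and let $s>2$.*

(a) *Under Condition 2, Condition 3 is equivalent to*
$$\sum_{i=1}^n\xi_i\xrightarrow{\mathcal L}N\Big(0,\ \sigma^2(x)f(x)\int K^2\Big).$$

(b) *Under Condition 2, each of the following implies Condition 3, and hence (3):*

- (i) $\mathrm E|Y|^s<\infty$ *and* $\liminf n^{1-2/s}h>0$;
- (ii) $\mathrm E(|Y|^s\mid X=t)$ *is bounded for $t$ near $x$, and* $nh\to\infty$.

(c) *If $\liminf n^{1-2/s}h=0$, then (3) fails for some distribution that satisfies Condition 2 and $\mathrm E|Y|^s<\infty$.*

The convergence in (a) is the first coordinate of display (12) in Qin and Tsao (2005). Thus Theorem 1 applies whenever that step of their proof is valid. Parts (b)(i) and (c) determine exactly when their moment assumption is enough. By (b)(ii), their statement holds for all bandwidths with $nh\to\infty$ and $nh^5\to0$ if the moment assumption is read locally.

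Finally, suppose that (3) holds, let $\tilde r$ be any consistent estimator of $r$, and let $c_\alpha$ be the $1-\alpha$ quantile of $\chi_1^2$. By Slutsky's theorem, $\{b:\tilde r\,l(b)\le c_\alpha\}$ covers $m'(x)$ with probability tending to $1-\alpha$. We do not study rates of convergence for $\tilde r$.

## 3. A counterexample

Take $x=0$ and $X$ uniform on $[-1,1]$. Fix a constant $a$ and a measurable function $A\ge1$. Let $Y=a+\varepsilon$, where, given $X=t$, the error $\varepsilon$ takes each of the values $\pm A(t)$ with probability $1/\{2A^2(t)\}$ and is zero otherwise. Then $m\equiv a$ and $\sigma^2\equiv1$, so Condition 2 holds. Also $\mathrm E|\varepsilon|^s=\mathrm E A^{s-2}(X)$.

Suppose that $\varepsilon_i=0$ for every $i$ with $|X_i|\le h$. Then the numbers (1) at $b=m'(0)=0$ add up to zero, so uniform weights are feasible and $l(0)=0$. Hence

$$P\{l(0)\ne0\}\le n\mathrm E\{A^{-2}(X)\,1(|X|\le h)\}. \tag{4}$$

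Now choose $A(t)=t^{-2}$ for $t\ne0$, and $A(0)=1$. Then $\mathrm E|Y|^s<\infty$ for every $s<5/2$, while the right-hand side of (4) equals $nh^5/5$ for $h\le1$. All the assumptions of Theorem 1 in Qin and Tsao (2005) are met, yet $l(m'(0))\xrightarrow{p}0$ for every bandwidth sequence that the theorem allows.

## 4. Proofs of theorems

Two lemmas are needed. The first is deterministic.

**Lemma 1.** *For $w\in\mathbb R^n$, put $S=\sum w_i$ and $Q=\sum w_i^2$. Suppose that $Q>0$ and $\eta=|S|\max_i|w_i|/Q<1$. Then, with $T=S^2/Q$,*

$$|-2\log R(w)-T|\le\frac{\eta\,T}{1-\eta}.$$

**Proof.** Put $v_i=Sw_i/Q$, so that $|v_i|\le\eta$ and $\sum v_i=\sum v_i^2=T$. We claim that

$$\mathrm e^{T}\prod_{i=1}^n(1-v_i)\le R(w)\le\prod_{i=1}^n(1+v_i)^{-1}. \tag{5}$$

For any feasible $p$, the non-negative numbers $np_i(1+v_i)$ have average one, so their product is at most one. This gives the upper bound. The positive numbers $1-v_i$ have sum $n-T$ and satisfy $\sum(1-v_i)w_i=0$. Hence $p_i=(1-v_i)/(n-T)$ is feasible, and $(1-T/n)^{-n}\ge\mathrm e^T$ gives the lower bound.

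In terms of $\psi(v)=2\{v-\log(1+v)\}$, (5) reads

$$2T-\sum\psi(v_i)\le-2\log R(w)\le\sum\psi(-v_i).$$

The power series of the logarithm gives $\psi(v)\le v^2/(1-|v|)$ for $|v|<1$. Both sums are therefore at most $T/(1-\eta)=T+\eta T/(1-\eta)$. □

We use the Lindeberg–Feller theorem in the following form (Billingsley 1995, Sections 27 and 28). If an array is i.i.d. within rows, with $\mathrm E\zeta_1=0$ and $n\mathrm E\zeta_1^2\to\tau^2\in(0,\infty)$, then $\sum\zeta_i\xrightarrow{\mathcal L}N(0,\tau^2)$ if and only if (2) holds. The second lemma is its classical companion, which goes back to Raikov.

**Lemma 2.** *If an array, i.i.d. within rows but not necessarily centred, satisfies (2) and $n\mathrm E\zeta_1^2\to\tau^2<\infty$, then $\max_i|\zeta_i|\xrightarrow p0$ and $\sum\zeta_i^2\xrightarrow p\tau^2$.*

**Proof.** First, $P(\max_i|\zeta_i|>\delta)\le L_n(\delta)/\delta^2$. Next, $\sum\zeta_i^21(|\zeta_i|\le\delta)$ has variance at most $\delta^2n\mathrm E\zeta_1^2$, and the rest of $\sum\zeta_i^2$ has mean $L_n(\delta)$. Hence

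$$\mathrm E\Big|\sum\zeta_i^2-n\mathrm E\zeta_1^2\Big|\le\delta(n\mathrm E\zeta_1^2)^{1/2}+2L_n(\delta).$$

Let $n\to\infty$ and then $\delta\to0$. □

**Proof of Theorem 1.** Throughout, $n$ is large and $C$ denotes a constant. Put $a=m(x)$, $b=m'(x)$ and $k_i=K(U_i)/\sqrt{nh}$. By Taylor's theorem,

$$Z_i:=Y_i-b(X_i-x)=a+\rho_i+\varepsilon_i,\qquad |\rho_i|\le Ch^2\ \text{ when }|U_i|\le1 .$$

All the moments we need come from one substitution. If $\phi$ is bounded and vanishes outside $[-1,1]$, and $q(t)=\mathrm E(V\mid X_1=t)$ is continuous at $x$, then

$$h^{-1}\mathrm E\{\phi(U_1)V\}=\int\phi(u)\,(qf)(x+hu)\,\mathrm du\to q(x)f(x)\int\phi . \tag{6}$$

With $V=1$, this shows that $s_{nj}$ has mean tending to $f(x)\mu_j$ and variance $O(1/(nh))$. So $s_{n0}\ne0$ with probability tending to one, and $\hat\theta=s_{n1}/s_{n0}\xrightarrow p\theta=\mu_1/\mu_0$. Multiplying $w$ by a non-zero number does not change $R(w)$. Therefore, when $s_{n0}\neq0$, we have $l(b)=-2\log R(w)$ with

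$$w_i=(U_i-\hat\theta)k_iZ_i,\qquad\text{where}\quad\sum(U_i-\hat\theta)k_i=0. \tag{7}$$

Consider the two row-wise i.i.d. arrays

$$\zeta_i=(U_i-\theta)k_iZ_i,\qquad\zeta_i^\circ=(U_i-\theta)k_i\varepsilon_i,$$

and let $\kappa=f(x)\int(u-\theta)^2K^2(u)\,\mathrm du>0$. Since $\mathrm E(Z_1^2\mid X_1=t)=\sigma^2(t)+\{m(t)-b(t-x)\}^2$, (6) gives

$$n\mathrm E\zeta_1^2\to\kappa\{\sigma^2(x)+a^2\},\qquad n\mathrm E(\zeta_1^\circ)^2\to\kappa\sigma^2(x).$$

Both $|\zeta_i|$ and $|\zeta_i^\circ|$ are at most $C|\xi_i|+C/\sqrt{nh}$. Once $C/\sqrt{nh}\le\delta/2$, each is at most $2C|\xi_i|$ whenever it exceeds $\delta$. Both arrays thus inherit Lindeberg's condition from $\xi_i$.

By (6), $\sum k_i^2Z_i^2$ has bounded mean, so

$$\sum(w_i-\zeta_i)^2=(\hat\theta-\theta)^2\sum k_i^2Z_i^2=o_p(1).$$

Lemma 2 and the triangle inequality now give

$$Q=\sum w_i^2\xrightarrow p\kappa\{\sigma^2(x)+a^2\},\qquad\max_i|w_i|\xrightarrow p0. \tag{8}$$

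By (7), the intercept $a$ drops out of the sum of the $w_i$:

$$S=\sum w_i=\sum\zeta_i^\circ+(\theta-\hat\theta)\sum\xi_i+\sum(U_i-\hat\theta)k_i\rho_i. \tag{9}$$

The first term tends in law to $N(0,\kappa\sigma^2(x))$ by the Lindeberg–Feller theorem. The second is $o_p(1)$, because $\sum\xi_i$ has mean zero and bounded variance. The third is $O_p(\sqrt{nh^5})$, because $\mathrm E\sum|k_i|=O(\sqrt{nh})$.

If $nh^5\to0$, it follows that $S\xrightarrow{\mathcal L}N(0,\kappa\sigma^2(x))$. By (8), Lemma 1 applies with $\eta=o_p(1)$ and $T=O_p(1)$, and so

$$l(b)=\frac{S^2}{Q}+o_p(1)\xrightarrow{\mathcal L}\frac{\sigma^2(x)}{\sigma^2(x)+a^2}\,\chi_1^2 .$$

This proves (3).

For the necessity statement, note that $\rho_i=\frac12m''(x)h^2U_i^2+o(h^2)$ uniformly over $|U_i|\le1$. The third term of (9) therefore equals

$$\sqrt{nh^5}\,\big\{\tfrac12m''(x)(s_{n3}-\hat\theta s_{n2})+o_p(1)\big\}=\sqrt{nh^5}\,\{B+o_p(1)\},$$

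where $B=\frac12m''(x)f(x)(\mu_3-\theta\mu_2)\ne0$. If $nh^5\not\to0$, pass to a subsequence along which $\sqrt{nh^5}\to\gamma\in(0,\infty]$.

For finite $\gamma$, we have $S\xrightarrow{\mathcal L}N(\gamma B,\kappa\sigma^2(x))$, and Lemma 1 gives $r\,l(b)$ a non-central chi-square limit. For $\gamma=\infty$, we have $|S|\xrightarrow p\infty$. When $\max_i|w_i|\le1/2$, the argument for the upper bound in (5) also works with $v_i=\operatorname{sign}(S)w_i$. It gives $l(b)\ge2|S|-2Q\xrightarrow p\infty$. In both cases (3) fails. □

**Proof of Theorem 2.** (a) The $\xi_i$ are centred, and $n\mathrm E\xi_1^2\to\tau^2=\sigma^2(x)f(x)\int K^2>0$ by (6). By the Lindeberg–Feller theorem, the stated convergence is equivalent to (2) for the $\xi_i$. Moreover, (2) forces $nh\to\infty$. Indeed, $P(\xi_1\ne0)\le Ch$, so $n\mathrm E\xi_1^2\le C\delta^2nh+L_n(\delta)$. Hence $\liminf nh\ge\tau^2/(C\delta^2)$ for every $\delta>0$.

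(b) In both cases $nh\to\infty$. For the array $\xi_i$,

$$L_n(\delta)\le\delta^{2-s}n\mathrm E|\xi_1|^s\le C\delta^{2-s}(n^{1-2/s}h)^{-s/2}\,\mathrm E\{|\varepsilon_1|^s1(|X_1-x|\le h)\}.$$

Jensen's inequality gives $\mathrm E(|\varepsilon_1|^s\mid X_1)\le2^s\mathrm E(|Y_1|^s\mid X_1)$. Under (i), the last expectation in the display therefore tends to zero by dominated convergence, and the factor in front of it is bounded. Under (ii), that expectation is $O(h)$, so the whole bound is $O((nh)^{1-s/2})$.

(c) After a translation we may take $x=0$. By hypothesis, $h(nh)^{s/2-1}=(n^{1-2/s}h)^{s/2}$ has lower limit zero. We can thus choose $n_1<n_2<\cdots$, with corresponding bandwidths $h_{(j)}\le1$, such that

$$\sum_j h_{(j)}\,(jn_jh_{(j)})^{s/2-1}<\infty .$$

In the model of Section 3, define $A$ by

$$A^{s-2}(t)=1+\sum_j(jn_jh_{(j)})^{s/2-1}\,1(0<|t|\le h_{(j)}).$$

For each $t$ this is a finite sum, since $h_{(j)}\to0$. The choice of the $n_j$ gives $\mathrm EA^{s-2}(X)<\infty$, and so $\mathrm E|Y|^s<\infty$. For $0<|t|\le h_{(j)}$ we have $A^2(t)\ge jn_jh_{(j)}$. By (4), $P\{l(0)\ne0\}\le1/j$ at $n=n_j$, which rules out (3). □

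## References

Billingsley, P. (1995) *Probability and Measure*, 3rd edn. New York: Wiley.

Chen, S.X. and Qin, Y.S. (2000) Empirical likelihood confidence intervals for local linear smoothers. *Biometrika*, **87**, 946–953.

Duchi, J., Glynn, P. and Namkoong, H. (2021) Statistics of robust optimization: a generalized empirical likelihood approach. *Math. Oper. Res.*, **46**, 946–969.

Hjort, N.L., McKeague, I.W. and Van Keilegom, I. (2009) Extending the scope of empirical likelihood. *Ann. Statist.*, **37**, 1079–1111.

Namkoong, H. (2026) Empirical likelihood for directionally differentiable functionals. Preprint, arXiv:2603.27743.

Owen, A. (1988) Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, **75**, 237–249.

Owen, A. (1990) Empirical likelihood ratio confidence regions. *Ann. Statist.*, **18**, 90–120.

Owen, A. (1991) Empirical likelihood for linear models. *Ann. Statist.*, **19**, 1725–1747.

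Peng, H. and Schick, A. (2013) Empirical likelihood approach to goodness of fit testing. *Bernoulli*, **19**, 954–981.

Qin, G. and Tsao, M. (2005) Empirical likelihood based inference for the derivative of the nonparametric regression function. *Bernoulli*, **11**, 715–735.
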